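# Conditions for Convergence of Eigenvalue Iterations Based on Symmetric Splittings

Claude

*Autonomous unpublished manuscript*

Ruhe's splitting iteration for a simple smallest eigenvalue is studied for symmetric, possibly indefinite, splittings that depend rationally on the Rayleigh quotient. If the limiting linear iteration has convergence factor below one, convergence from all starting vectors below a given Rayleigh quotient is shown to be equivalent to monotone descent, and to a spectral condition on the iteration matrices. If the factor exceeds one, almost no starting vector leads to the eigenvalue. For the iteration based on a Poisson solver, the condition is expressed through the potential with its sign reversed. Every nonconstant potential has an interval of failing shifts inside its range. When its spread is small, some shifts give convergence, from an open set of starting vectors, to the ground state of a weaker potential. Nonasymptotic bounds on the rate are given.

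## 1. Introduction

We consider the problem

$$(A-\lambda B)x=0, \tag{1.1}$$

with real symmetric matrices of order $n\ge2$, $B$ positive definite. Its eigenvalues are $\lambda_1<\lambda_2\le\cdots\le\lambda_n$, with $B$-orthonormal eigenvectors $u_i$. To compute $\lambda_1$, Ruhe [13] takes a splitting

$$C(\sigma):=A-\sigma B=V(\sigma)-H(\sigma),\qquad M(\sigma):=V(\sigma)^{-1}H(\sigma), \tag{1.2}$$

and iterates

$$x_{s+1}=M(\mu_s)x_s,\qquad \mu_s=\mu(x_s):=(Ax_s,x_s)/(Bx_s,x_s). \tag{1.3}$$

His new application is the discrete Schrödinger equation, with $B=I$, a diagonal potential $P$, and

$$A=-\Delta_h+P,\qquad V(\sigma)=-\Delta_h+(p-\sigma)I,\qquad H=pI-P. \tag{1.4}$$

A step then costs one call of a fast Poisson solver. He regards every shift $p$ in the range of $P$ as reasonable, and proposes the midrange and the mean. We ask for which shifts the iteration converges, from how high a Rayleigh quotient, and what else it may converge to.

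The earlier nonlocal results known to us give sufficient conditions and assume definiteness. Ruhe proves descent when the symmetric part of $V+H$ is positive definite. The sharp estimate of Knyazev and Neymeyr [9] requires $A$ positive definite and $\|I-V^{-1}A\|_A<1$. Alimisis, Kressner, Shao, and Vandereycken [1] admit further starting vectors, for a positive definite preconditioner and a modified step length.

With $p=0$, (1.4) is the discrete form of the Green's function iteration that goes back to Kalos [7]. Its asymptotic rate is discussed in [14]. Beylkin, Anderson, and Harrison [2] treat its global convergence for a negative potential by separating the power iteration from the update of the energy. That the reversed potential matters at a *fixed* energy is known from Weinberg's study of the Born series [15]. Here the energy changes at every step, neither $V$ nor $H$ need be definite, and the conditions obtained are also necessary.

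In Section 2 we determine, for symmetric splittings rational in $\sigma$, the largest set $\{\mu(x)<m\}$ from which (1.3) converges. We leave aside the borderline case where the limiting convergence factor equals one, and we do not describe the rest of the basin of $u_1$. In Section 3 we make the answer explicit for (1.4) and find attracting false limits. In Section 4 we bound the rate on the whole set found in Section 2. Section 5 contains an example.

## 2. Conditions for Convergence

We call the splitting *symmetric* if $V(\sigma)$ is real symmetric, its entries are rational in $\sigma$, and $V(\lambda_1)$ is finite and nonsingular. This is assumed from now on. It covers (1.4), fixed symmetric preconditioners, and the Jacobi and SSOR splittings, but not SOR.

Only the direction of $x_s$ matters. At a pole or zero of the matrix function $M$ we therefore replace it by the leading coefficient of its Laurent expansion. Near every $\sigma$, a scalar multiple of $M$ is then analytic and nonzero.

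Since $M(\lambda_1)u_1=u_1$, the matrix $M(\lambda_1)$ acts on $\mathbb R^n/\operatorname{span}(u_1)$. Its spectral radius there is the *limiting convergence factor* $R$.

A *level* is a number $\sigma\in(\lambda_1,\lambda_2)$. We call it *admissible* if $M(\sigma)$ has an algebraically simple eigenvalue $\rho$, larger in modulus than all the others, whose eigenvector $y$ satisfies $\mu(y)<\sigma$. Thus the power method with $\sigma$ frozen converges to a vector below the level. We then write $r(\sigma)<1$ for the second largest modulus of an eigenvalue divided by $|\rho|$, and we put $r(\lambda_1)=R$.

Finally, $x_1$ *stalls* if either $x_2=0$, or $\mu_2=\mu_1$ and $x_3$ is a nonzero multiple of $x_1$.

**THEOREM 1.** *Let the splitting be symmetric.*

(i) *If $R>1$, the starting vectors for which $\mu_s\to\lambda_1$ form a set of measure zero.*

(ii) *If $R<1$ and $\lambda_1<m\le\lambda_2$, the following are equivalent, and they hold when $m$ is close enough to $\lambda_1$.*

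- (a) *Whenever $\mu_1<m$, all $x_s$ are nonzero and $\mu_s\to\lambda_1$.*
- (b) *Whenever $\lambda_1<\mu_1<m$, we have $x_2\ne0$ and $\mu_2<\mu_1$.*
- (c) *Every level below $m$ is admissible.*
- (d) *No $x_1$ with $\lambda_1<\mu_1<m$ stalls.*

We denote the largest such $m$ by $m^*$. No $m>\lambda_2$ can satisfy (a), because of $u_2$. The equivalence of (a) and (d) resembles Coppel's theorem [4] on maps of an interval without two-cycles, but here it holds in every dimension.

*Proof.* We begin with (ii). At a level $\sigma$ put

$$[x,z]:=(C(\sigma)x,z).$$

This form has one negative and $n-1$ positive squares, and $[x,x]$ has the sign of $\mu(x)-\sigma$. Since $CM=C-CV^{-1}C$ is symmetric, $M$ is self-adjoint for the form. Hence, if $y$ is an eigenvector with $[y,y]<0$, its complement $\{z:[z,y]=0\}$ is invariant. The form is positive definite on that complement, so $M$ has an orthonormal basis of real eigenvectors there.

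(c) ⇒ (b). Let $\sigma=\mu_s$ be admissible, and normalize $[y,y]=-1$. Write $x_s=\alpha y+z'$ with $[z',y]=0$. From $[x_s,x_s]=0$ we get $[z',z']=\alpha^2\ne0$. Therefore

$$x_{s+1}=\alpha\rho\,(y+z),\qquad [z,y]=0,\qquad [z,z]\le r(\sigma)^2<1, \tag{2.1}$$

and $[x_{s+1},x_{s+1}]<0$.

(b) ⇒ (a). The $\mu_s$ are nonincreasing, with a limit $\sigma$. Suppose $\sigma>\lambda_1$, and let $x$ be a limit point of the normalized iterates. By (b), $M(\sigma)x\ne0$. Continuity then gives $\mu(M(\sigma)x)=\sigma$, contrary to (b).

(a) ⇒ (d) is clear.

(d) ⇒ (c). Since $R<1$, for $\sigma$ near $\lambda_1$ there is a simple dominant eigenvalue with eigenvector $y=u_1+O(\sigma-\lambda_1)$. Thus

$$\mu(y)-\lambda_1=O((\sigma-\lambda_1)^2), \tag{2.2}$$

and all levels near $\lambda_1$ are admissible. Admissibility is an open condition, so if (c) fails there is a lowest inadmissible level $\sigma<m$. Passing to the limit from below along a subsequence, we find $y\ne0$ with

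$$M(\sigma)y=\rho y,\qquad [y,y]\le0,$$

where $\rho$ is real and $|\rho|$ is the spectral radius.

If $[y,y]=0$, take $x=y$. Otherwise, since $\sigma$ is inadmissible, the complement of $y$ contains an eigenvector $z$ with eigenvalue $\pm\rho$. Scale it so that $[z,z]=-[y,y]$, and take $x=y+z$. In both cases

$$[x,x]=0,\qquad M^2x=\rho^2x,\qquad [Mx,Mx]=[M^2x,x]=0.$$

Hence $x$ stalls.

For (i), let $f$ be the rational map of projective space defined by (1.3), and let $u$ be the direction of $u_1$. As $\mu$ is stationary at $u_1$, the derivative $Df(u)$ has spectral radius $R$. Let $U\neq0$ be its invariant subspace for the eigenvalues outside the unit circle.

We use the center-stable manifold theorem [6, Theorem 5.1], which does not require invertibility. It says that the points whose forward orbits stay sufficiently near $u$ lie on a $C^1$ manifold whose tangent space at $u$ is complementary to $U$. So there is a $C^1$ function $\varphi$ near $u$ that vanishes at all these points, while $D\varphi(u)$ does not vanish on $U$.

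Since $f^k$ is rational, $Df^k$ attains its maximal rank $d_k$ almost everywhere. The $d_k$ are nonincreasing; fix $j$ with $d_k=d_j$ for all $k\ge j$. Also, the set where $\varphi\circ f^k$ vanishes and its derivative does not is a hypersurface, and has measure zero.

If (i) were false, we could therefore find $x$ with $f^k(x)\to u$ such that, for all large $k$,

$$\operatorname{rank}Df^k(x)=d_j,\qquad D(\varphi\circ f^k)(x)=0 .$$

The range of $Df^{k+j}(x)$ lies in that of $Df^j(f^kx)$, whose rank is at most $d_j$. The two ranges thus coincide, and

$$D\varphi(f^{k+j}x)\,Df^j(f^kx)=0 .$$

Letting $k\to\infty$ gives $D\varphi(u)\,Df(u)^j=0$. This is impossible, since the range of $Df(u)^j$ contains $U$. ∎

Symmetry is essential in (ii). For $A=\operatorname{diag}(0,1)$, $B=I$, take

$$V^{-1}=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad M(\sigma)=\begin{pmatrix}1+\sigma&2\sigma-2\\0&\sigma\end{pmatrix}.$$

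Then $R=0$ and every level is admissible, yet $(1,1)^T$ stalls.

**EXAMPLE 1.** *Shifted inverse iteration.* For $H=cB$ with $c>0$, the eigenvalues of $M(\sigma)$ are $c/(\lambda_i-\sigma+c)$. Hence

$$m^*=\min\{\lambda_2,\ c+\tfrac12(\lambda_1+\lambda_2)\}.$$

As $c\to0$, the stalling vectors become the familiar two-cycle $u_1\pm u_2$ of Rayleigh quotient iteration [10].

## 3. Choice of the Shift

We now let $H$ be independent of $\sigma$. This holds for (1.4), and for preconditioners of Davidson's type [5]. Let $E_1(t)\le E_2(t)\le\cdots$ be the eigenvalues of

$$(A+(1-t)H-\lambda B)x=0,$$

that is, the values of $\sigma$ at which $V(\sigma)-tH$ is singular. We assume that

$$E_1(t)<E_2(t)\qquad\text{for all real }t. \tag{3.1}$$

Then $E:=E_1$ is analytic and concave, and $E(1)=\lambda_1$. Its $B$-normalized eigenvector $y_t$ satisfies

$$E'(t)=-(Hy_t,y_t),\qquad E(t)-\mu(y_t)=(t-1)E'(t). \tag{3.2}$$

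If $E'(1)=0$, then $R\ge1$. Indeed, $Hu_1=V(\lambda_1)u_1$ is a left eigenvector of $M(\lambda_1)$ for the eigenvalue 1, and it is then orthogonal to $u_1$.

Otherwise put $\bar E=\sup E$. For $\lambda_1\le\sigma<\bar E$ let $t(\sigma)$ be the root of $E(t)=\sigma$ nearest to 1. Convergence is decided by a comparison of $t$ with $-t$:

$$G(t):=\begin{cases}E_1(-t)-E_1(t),& tE'(t)<0,\\ E_2(-t)-E_1(t),& tE'(t)\ge0.\end{cases}$$

**THEOREM 2.** *Let $H$ be constant, let (3.1) hold, and let $E'(1)\ne0$. Then $1-R$ has the sign of $G(1)$. A level $\sigma<\bar E$ is admissible if and only if $G(t(\sigma))>0$, and its dominant eigenvector is then $y_{t(\sigma)}$. If $R<1$, then $m^*$ is the smallest of $\lambda_2$, $\bar E$, and the levels $\sigma<\bar E$ at which $G(t(\sigma))\le0$.*

*Proof.* Fix $\lambda_1\le\sigma<\min(\lambda_2,\bar E)$, and write $t=t(\sigma)$, $V=V(\sigma)$. Choose $t_0$ with $E(t_0)>\sigma$. By concavity, $t$ lies in the closed interval between $t_0$ and 1.

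Since $V-t_0H$ is positive definite, there is a basis $z_1,\dots,z_n$ in which the forms $V$ and $H$ are both diagonal. The affine functions

$$\ell_i(\theta)=((V-\theta H)z_i,z_i)$$

are all positive at $t_0$. Exactly one of them, say $\ell_1$, is nonpositive at 1, because $V-H=C(\sigma)$. Consequently $\ell_i(t)>0$ for $i\ge2$, and $\ell_1(t)=0$. We may thus take

$$z_1=y_t,\qquad \ell_1(\theta)=(\theta-t)E'(t).$$

Now $\ell_1(-t)=-2tE'(t)$, so Sylvester's law of inertia, applied to $V+tH$, gives

$$\operatorname{sign}G(t)=\operatorname{sign}\min_{i\ge2}\ell_i(-t). \tag{3.3}$$

Suppose $V$ is nonsingular. Then $t\ne0$, and $z_i$ is an eigenvector of $tM(\sigma)$ with eigenvalue

$$\frac{\ell_i(-t)-\ell_i(t)}{\ell_i(-t)+\ell_i(t)}.$$

This equals 1 for $i=1$. For $i\ge2$ its modulus is less than, equal to, or greater than 1 according as $\ell_i(-t)$ is positive, zero, or negative. Moreover $[z_1,z_1]=\ell_1(1)<0$ when $\sigma>\lambda_1$. By (3.3), this proves the assertions about $R$ and about such levels.

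Suppose $V$ is singular. Its kernel is spanned by the $z_i$ with $\ell_i(0)=0$, and these have $(Hz_i,z_i)\ne0$. By our convention $M(\sigma)$ is a multiple of $QQ^TH\neq0$, where the columns of $Q$ are a $B$-orthonormal basis of the kernel.

- If $t=0$, this matrix is $y_0y_0^TH$. The level is admissible, and $G(0)>0$.
- If $t\ne0$, the kernel involves only indices $i\ge2$, so $[\cdot,\cdot]$ is positive definite on it and the level is inadmissible. For these indices $\ell_i(-t)=-\ell_i(t)<0$, so $G(t)<0$.

By Theorem 1 it remains to show that $m^*\le\bar E$. Otherwise $\bar E$ is admissible, and by continuity $\sigma-\mu(y_{t(\sigma)})$ has a positive limit as $\sigma\uparrow\bar E$. By (3.2) this difference is $(t-1)E'(t)$. If $t(\sigma)$ stays bounded, it tends to a maximum point of $E$, so the limit is zero. If $|t(\sigma)|\to\infty$, concavity gives

$$(t-1)E'(t)\le2\{E(t)-E(\tfrac12(t+1))\}\to0 .$$

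Both cases are contradictions. ∎

The maximum of $E$ can do more than bound $m^*$: it can attract the iteration.

**THEOREM 3.** *Let $H$ be constant and let (3.1) hold. Suppose that, for some $t\ne0,1$,*

$$E'(t)=0,\qquad E_1(-t)<E_1(t)<E_2(-t). \tag{3.4}$$

*Then $y_t$ is not an eigenvector of (1.1), but its direction is a fixed point of (1.3). The derivative of the map of directions there has the eigenvalue*

$$3-2/t,$$

*and its other $n-2$ eigenvalues lie in $(-1,1)$. In particular, if $\frac12<t<1$, then for all $x_1$ near $y_t$ the iterates converge in direction to $y_t$, and $\mu_s\to\bar E>\lambda_1$.*

*Proof.* Write $y=y_t$. By (3.2), $\sigma:=\mu(y)=E(t)$. Put $V=V(\sigma)$ and $F_\pm=V\pm tH$. The matrix $F_-$ is positive semidefinite with kernel $\operatorname{span}(y)$. By (3.4), $F_+$ is nonsingular with exactly one negative eigenvalue. Also

$$F_+y=2Vy=2tHy\ne0,\qquad (F_+y,y)=0 .$$

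Thus $Z=\{z:(Vy,z)=0\}$ is the $F_+$-orthogonal complement of an isotropic vector. On $Z$ the form $F_+$ is therefore positive semidefinite with null space $\operatorname{span}(y)$. The same holds for $F_-$, and hence for $V=\frac12(F_++F_-)$. A vector in the kernel of $V$ lies in $Z$, so it is a multiple of $y$, and so it is zero.

The matrix $N=tV^{-1}H$ satisfies $Ny=y$ and $(Vy,Nz)=(Vy,z)$. It thus acts on $Z/\operatorname{span}(y)$, where it is self-adjoint for the inner product given by $V$. Since $VN=\frac12(F_+-F_-)$, its eigenvalues there lie in $(-1,1)$.

We have $C(\sigma)y=(1-1/t)Vy\ne0$, so $y$ is not an eigenvector. The map $f(x)=tM(\mu(x))x$ fixes $y$. Using $M'=V^{-1}BM$, we find

$$Df(y)z=Nz+2(1-1/t)(Vy,z)\,V^{-1}By .$$

This agrees with $N$ on $Z$. On $\mathbb R^n/Z$ it is multiplication by $3-2/t$, because

$$(Vy,Df(y)z)=\{1+2(1-1/t)\}(Vy,z).$$

For $\frac12<t<1$ the derivative of the map of directions has spectral radius below one, and the fixed point attracts. ∎

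**EXAMPLE 2.** *Poisson solver.* Let $\Delta_h$ in (1.4) be the five-point Dirichlet Laplacian on a rectangle. Let $P$ be nonconstant, with extreme entries $p_{\min}<p_{\max}$. Denote the eigenvalues of $-\Delta_h+tP$ by $\Lambda_k(t)$. Then

$$E_k(t)=\Lambda_k(t)+(1-t)p .$$

The Perron–Frobenius theorem gives (3.1) and shows that $y_t$ has no zero entries. Hence $Py_t$ is not a multiple of $y_t$, and second-order perturbation theory gives $\Lambda_1''<0$. For $t>0$ put

$$\pi_k(t)=\frac{\Lambda_1(t)-\Lambda_k(-t)}{2t},\qquad\text{so that}\qquad E_k(-t)-E_1(t)=2t\,(p-\pi_k(t)).$$

Strict concavity and $\Lambda_1'(t)=(Py_t,y_t)$ imply

$$p_{\min}<(Pu_1,u_1)<\lambda_1-\Lambda_1(0)<\pi_1(1)<p_{\max}. \tag{3.5}$$

The matrix $V(\lambda_1)$ is positive definite precisely when $p>\lambda_1-\Lambda_1(0)$.

**COROLLARY.** *For (1.4) with $P$ nonconstant, exclude the finitely many shifts for which $V(\lambda_1)$ is singular.*

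(i) *We have $R<1$ if and only if*

$$p>\pi_1(1)\qquad\text{or}\qquad \pi_2(1)<p<(Pu_1,u_1). \tag{3.6}$$

*For $(Pu_1,u_1)<p<\pi_1(1)$ we have $R>1$, so almost no starting vector leads to $\lambda_1$.*

(ii) *If $\Lambda_1(1)-\Lambda_1(0)<p<\Lambda_1(0)-\Lambda_1(-1)$ and $p\ne\pi_1(1)$, then exactly one of the pairs $(P,p)$ and $(-P,-p)$ has $R>1$.*

(iii) *If*

$$p\ge\tfrac12\{p_{\max}+(Py_0,y_0)\}, \tag{3.7}$$

*then $\mu_s$ converges monotonically to $\lambda_1$ whenever $\mu_1<\lambda_2$ and $V(\mu_1)$ is positive definite.*

(iv) *Let $p_{\max}-p_{\min}\le\frac12(\Lambda_2(0)-\Lambda_1(0))$, let $\frac12<t<1$, and take $p=(Py_t,y_t)$. Then the ground state of $-\Delta_h+tP$ attracts an open set of starting directions.*

*Proof.* Part (i) follows from Theorems 1 and 2 and (3.5), since $E'(1)=(Pu_1,u_1)-p$.

In (ii) the limiting matrix $V$ is positive definite for both pairs. By (3.5) and (i), the sign of $p-\pi_1(1)$ then decides whether $R<1$ or $R>1$. This sign is reversed when $(P,p)$ is replaced by $(-P,-p)$.

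For (iii), we have $\Lambda_1(t)<\Lambda_1(0)+t(Py_0,y_0)$ and $\Lambda_1(-t)\ge\Lambda_1(0)-tp_{\max}$ for $t>0$. Hence $\pi_1(t)<p$ for all $t>0$. In particular $R<1$ and $\lambda_1<E(0)$. Every level $\sigma<E(0)$ has $0<t(\sigma)<1$ and is admissible by Theorem 2. Finally, $V(\mu_1)$ is positive definite exactly when $\mu_1<E(0)$.

In (iv), $t$ is the strict maximum point of $E$. Moreover

$$\pi_2(t)\le p_{\max}-\frac{\Lambda_2(0)-\Lambda_1(0)}{2t}<p_{\min}<p,$$

so (3.4) holds. ∎

The rule (3.7) is computable, since $y_0$ is a product of sines. The second interval in (3.6) is nonempty for small $P$. There $V+H$ fails to be positive definite at every level, so this convergence is not covered by [13, Theorem 1].

Part (i) shows that [13, Theorem 3] needs a further hypothesis. That theorem asserts convergence of the limiting iteration when $V$ is positive definite, $H$ has a nonnegative eigenvalue, and the spread of $H$ is less than $\lambda_2-\lambda_1$. By (3.5), every small nonconstant $P$ gives counterexamples, with $\lambda_1-\Lambda_1(0)<p<\pi_1(1)$.

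Part (ii) applies to the midrange and mean rules, which both change sign with $P$. Its inequalities hold for $(cP,cp)$ when $c$ is large, because $\Lambda_1(c)/c\to p_{\min}$ and $\Lambda_1(-c)/c\to-p_{\max}$. Each rule then fails for one of the potentials $\pm cP$, unless $R=1$ for both.

## 4. Rate of Convergence

We measure the error, as in [8, 9], by

$$\varepsilon(\sigma)=(\sigma-\lambda_1)/(\lambda_2-\sigma).$$

At an admissible level with dominant eigenvector $y$, put

$$w(\sigma)=\left(\frac{\mu(y)-\lambda_1}{\sigma-\lambda_1}\right)^{1/2}<1 .$$

Thus $r$ measures how fast the frozen iteration converges, and $w$ how good its limit is.

**THEOREM 4.** *For any symmetric splitting, if $\mu_s$ is admissible, then*

$$\varepsilon(\mu_{s+1})\le\left(\frac{r+w}{1+rw}\right)^2\varepsilon(\mu_s),\qquad r=r(\mu_s),\quad w=w(\mu_s). \tag{4.1}$$

*No smaller function of $r$ and $w$ can replace the factor.*

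*Proof.* We use a projective metric on a cone, an idea of Birkhoff [3]. Let $\sigma=\mu_s$. On the directions with $[x,x]<0$, the formula

$$\cosh\operatorname{dist}(a,b)=|[a,b]|\big/([a,a][b,b])^{1/2}$$

defines a metric, the hyperbolic one [12, Section 3.2]. If $[a,z]=0$, then $\tanh^2\operatorname{dist}(a,a+z)=[z,z]/|[a,a]|$.

Put $\delta=\sigma-\lambda_1$ and $e=\lambda_2-\sigma$. Any such direction can be written $x=u_1+v$ with $(Bv,u_1)=0$. With $q(x)=\tanh\operatorname{dist}(u_1,x)$ we have $[v,v]=\delta q^2$, and therefore

$$\sigma-\mu(x)=\frac{\delta(1-q^2)}{1+\|v\|_B^2},\qquad 0\le\|v\|_B^2\le\frac{\delta q^2}{e}.$$

The two bounds on $\|v\|_B^2$ give, respectively,

$$q(x)^2\le(\mu(x)-\lambda_1)/\delta,\qquad \varepsilon(\mu(x))\le q(x)^2\varepsilon(\sigma).$$

By the first, $q(y)\le w$. By (2.1), $\tanh\operatorname{dist}(y,x_{s+1})\le r$. The triangle inequality gives $q(x_{s+1})\le(r+w)/(1+rw)$, and the second inequality yields (4.1).

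For sharpness take $A=\operatorname{diag}(-1,1)$, $B=\operatorname{diag}(1,1/e)$, and $\sigma=0$. Let $M$ have eigenvectors $(1,q)^T$ and $(q,1)^T$, where $0\le q<1$, with eigenvalues $\rho>1$ and $r\rho<1$. It arises from the constant symmetric matrix $V=A(I-M)^{-1}$. From $x_s=(1,1)^T$, the error is multiplied by exactly $((r+q)/(1+rq))^2$. If $q$ is chosen to give a prescribed $w$, then $q\to w$ as $e\to\infty$. ∎

When $M$ is a function of $B^{-1}A$, we have $w=0$ and recover [8, Theorem 1.1.1]. If $R<1$, then by (2.2) the factor in (4.1) tends to $R^2$ as $\mu_s\to\lambda_1$, in agreement with [13, Theorem 2].

For constant $H$, the effect of $w$ over all steps can be collected in a single constant.

**THEOREM 5.** *Under the assumptions of Theorem 2, let $R<1$ and $\mu_1<m^*$. Then*

$$\varepsilon(\mu_{s+1})\le\left(\frac{E'(1)}{E'(t(\mu_1))}\right)^{2}\varepsilon(\mu_1)\prod_{i=1}^s\frac{1+r(\mu_i)}2 . \tag{4.2}$$

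*Proof.* Consider a step with $\sigma=\mu_s>\lambda_1$. Put

$$d=\sigma-\mu(y),\qquad e=\lambda_2-\sigma,\qquad \kappa=1/d+1/e,\qquad D=\mu_s-\mu_{s+1}.$$

Normalize $[y,y]=-1$, so that $\|y\|_B^2=1/d$. Let the columns of $Y$ be a $[\cdot,\cdot]$-orthonormal basis of the complement of $y$. In the ordering of symmetric matrices,

$$YY^T=C(\sigma)^{-1}+yy^T\le B^{-1}/e+B^{-1}/d=\kappa B^{-1}.$$

Equivalently, $Y^TBY\le\kappa I$. In (2.1) we thus have $\|y+z\|_B\le(1+r)\kappa^{1/2}$, so that

$$\kappa D=\kappa\,\frac{1-[z,z]}{\|y+z\|_B^2}\ge\frac{1-r}{1+r}. \tag{4.3}$$

The function $\gamma(\sigma)=|1-t(\sigma)|$ is increasing and convex, with $\gamma(\lambda_1)=0$ and $\gamma'=1/|E'(t(\sigma))|$. By (3.2), $d=\gamma/\gamma'$. As in Radzik's analysis of Newton's method [11], we follow the product of the function and its slope:

$$\Psi(\sigma)=\gamma(\sigma)\gamma'(\sigma)/(\lambda_2-\sigma).$$

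Let $a=\gamma'(\mu_{s+1})/\gamma'(\mu_s)\le1$. Convexity gives $\gamma(\mu_{s+1})\le(1-aD/d)\gamma(\mu_s)$. Also

$$a(1-aD/d)\le\frac{a}{1+aD/d}\le\frac1{1+D/d}.$$

Hence, by (4.3),

$$\frac{\Psi(\mu_{s+1})}{\Psi(\mu_s)}\le\frac1{(1+D/d)(1+D/e)}\le\frac1{1+\kappa D}\le\frac{1+r}2 .$$

Multiplying these inequalities and using $\gamma'(\lambda_1)^2\varepsilon(\sigma)\le\Psi(\sigma)\le\gamma'(\sigma)^2\varepsilon(\sigma)$, we obtain (4.2). ∎

We return to the two examples.

**EXAMPLE 1.** *Shifted inverse iteration.* Here $w=0$ and $r=|\lambda_1-\sigma+c|/(\lambda_2-\sigma+c)$. Equality holds in (4.1) on $\operatorname{span}(u_1,u_2)$.

**EXAMPLE 2.** *Poisson solver.* Let $p\ge p_{\max}$ and $S=p-p_{\min}$, so that $0\le H\le SI$. Suppose that $\mu_1<\lambda_2$ and that $V(\mu_1)$ has smallest eigenvalue $v=E(0)-\mu_1>0$. By part (iii) of the Corollary, $\mu_1<m^*$.

For a level $\sigma\le\mu_1$, the eigenvalues of $M(\sigma)$ are the stationary values of $(Hx,x)/(Vx,x)$, and are nonnegative. Put $\delta=\sigma-\lambda_1$ and $e=\lambda_2-\sigma$ as before. Taking $x=u_1$ shows that the largest is at least $S/(S-\delta)$. Restricting $x$ to $u_1^\perp$ shows that the next is at most $S/(S+e)$. Therefore

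$$r(\sigma)\le\frac{S-\delta}{S+e}\le\frac S{S+\lambda_2-\lambda_1}.$$

Furthermore $|E'(1)|\le S$. At $t=t(\mu_1)\in(0,1]$, concavity gives $|E'(t)|\ge(E(0)-E(t))/t\ge v$. Thus (4.2) yields

$$\varepsilon(\mu_{s+1})\le\left(\frac Sv\right)^2\left(1-\frac{\lambda_2-\lambda_1}{2(S+\lambda_2-\lambda_1)}\right)^{s}\varepsilon(\mu_1).$$

The mesh enters only through $S$, $v$, the eigenvalues $\lambda_1,\lambda_2$, and $\mu_1$. For these shifts and starting vectors, the asymptotic mesh independence noted in [13] therefore holds from the first step.

## 5. A Numerical Example

A false limit occurs already with two mesh points. Take

$$-\Delta_h=\begin{pmatrix}4&-1\\-1&4\end{pmatrix},\qquad P=\operatorname{diag}(-\tfrac43,\tfrac43).$$

Then $\Lambda_{1,2}(t)=4\mp(1+16t^2/9)^{1/2}$. The smallest eigenvalue is $\lambda_1=7/3$, with eigenvector $(3,1)^T$. By (3.6), $R<1$ exactly for $p>0$ and for $-5/3<p<-16/15$.

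We choose $p=-4/5$. Then (3.4) holds at $t=9/16$, with $y_t$ parallel to $(2,1)^T$ and $\bar E=12/5$. For $x_s$ parallel to $(\xi_s,1)^T$, the iteration is

$$\xi_{s+1}=\xi_s-\frac{5(\xi_s^2-4)(\xi_s-3)(3\xi_s+1)}{15\xi_s^3-32\xi_s^2-105\xi_s+128}.$$

Its derivative is $32/7$ at the eigenvector $\xi=3$. At $\xi=2$ it is $-5/9=3-2/t$, as Theorem 3 requires. Table I shows the iteration leaving a good approximation for the false limit.

**TABLE I.** Shift $p=-4/5$, with $\lambda_1=2.3333$

| Iteration | $\xi_s$ | $\mu_s$ |
|---|---|---|
| 1 | 2.9000 | 2.3337 |
| 2 | 2.6319 | 2.3390 |
| 3 | 2.1356 | 2.3781 |
| 4 | 1.9488 | 2.4101 |
| 5 | 2.0323 | 2.3942 |
| 6 | 1.9835 | 2.4031 |
| limit | 2 | 2.4 |

A stopping test on the change in $\mu_s$, or in the normalized vector, would accept this limit. A test on the residual would reject it.

The convergence reported in [13, Table II] calls for a comment. With the data printed there, the midrange rule gives $p=-50$, while $\Lambda_2(0)\approx30.6$ and $\lambda_1>0$. Then $E_2(0)<\lambda_1<E_2(1)$, so $E_2(t)=\lambda_1$ for some $0<t<1$, and $M(\lambda_1)$ has the eigenvalue $1/t>1$. That computation presumably used a different shift.
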